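# Coordinating Many Neighborhoods Below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated local learning orients the edges around a target node of a directed acyclic graph (DAG) by using its dependence on the neighborhoods of other targets. Existing guarantees require each such dependence to be detectable, with a correlation well above $n^{-1/2}$ at sample size $n$. This paper shows that none of them has to be detectable. We pool distant neighborhoods into two synthetic nodes and test whether these form a $v$-structure upstream of the target. If $k$ variables fall into two independent groups, each with total squared correlation $\theta$ with the target, then on the order of $\theta^{-2}+k^{2/3}\theta^{-4/3}$ observations suffice to orient it. We prove a matching lower bound, which is also tight in the significance level. The test keeps its level on every Gaussian DAG, without faithfulness, provided that the error variance of the target is random. On a natural family of trees, coordination succeeds at between-neighborhood correlations $n^{-a}$ for every $a<3/4$, and no method succeeds for $a>3/4$.

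## I. Introduction

The parent set of a node in a causal DAG is sufficient for estimating its effect on any other variable. Local methods try to find this set from the neighborhood of the node, but the evidence that orients an edge often lies far away. Smith and Zhou [1] proposed to obtain that evidence from the neighborhoods of other target nodes. Their Coordinated Multi-Neighborhood Learning (CML) algorithm represents paths through the rest of the graph by *between-neighborhood edges*, finds $v$-structures among these edges, and propagates the orientations into each neighborhood.

A between-neighborhood edge summarizes whole paths, so its correlation may be very small. The consistency theorem of [1] excludes this case by requiring nonzero partial correlations to exceed $n^{-1/2}$ by a polynomial factor. On the other hand, the experiments in [1] show that such edges generally become more numerous as targets are added. It is natural to ask whether number can compensate for strength. *Can coordination orient an edge when no between-neighborhood edge can be detected, and if so, how weak may these edges be?*

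We show that it can, and we determine the limit. Table I places the answer among related tasks for the tree of Section III, in which all between-neighborhood edges have correlation of order $\rho$.

**Table I. Thresholds for the between-neighborhood correlation**

| Task | Threshold for $\rho$ |
|---|---|
| Orient the target using two other neighborhoods | $n^{-1/4}$ (cf. [2]) |
| Detect a given between-neighborhood edge | $n^{-1/2}$ |
| **Orient the target using many neighborhoods** | $n^{-3/4}$ (Corollary 6) |
| Detect that some dependence is present | $n^{-1}$ (cf. [3], [4]) |

### A. Relevant Work

Faithfulness alone does not permit uniformly consistent orientation [5]. Guarantees for the PC, FCI and CML algorithms therefore assume strong faithfulness [1], [6]–[8]. Conservative algorithms control errors under weaker conditions [9], [10], but they still derive orientations from individually detected adjacencies. The closest sharp result is due to Guo and Richardson [2]. For three Gaussian variables, they show that distinguishing a collider from a non-collider takes on the order of $\rho^{-4}$ observations when both edges have correlation $\rho$. With many neighborhoods, we reduce this to $\rho^{-4/3}$.

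Pooling weak signals is well established in regression. Explained variance can be estimated from order $\sqrt k$ observations of $k$ isotropic covariates [3], [4]. Kong and Valiant [4] also estimate higher-order moments, and the error term $k/n^{3/2}$ in their analysis has the same form as our boundary. Our synthetic nodes are polygenic scores, whose accuracy is well understood [11]. Correlations between scores on disjoint sets of chromosomes have been used to detect assortative mating [12]. Pooled tests of direction in Mendelian randomization [13] take the pooled variables to be upstream, which we do not assume. The trace method [14], [15] orients a link between two high-dimensional vectors. Like that work and [16], [17], we exclude cancellations by assuming that parameters are not tuned to one another. To our knowledge, none of these works gives the sample complexity of orientation from many weak dependencies.

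### B. Contribution

We develop Pooled Multi-Neighborhood Learning (PML), a test that discards candidate parent sets without estimating any between-neighborhood edge. Our results are:

- A sample size at which PML discards a wrong parent set, which can be sublinear in the number of pooled variables, with finite-sample control of false rejections;
- A lower bound for all tests that matches in the number of variables, the signal strength and the level;
- The threshold $n^{-3/4}$ for coordination.

Section II sets up the problem. Section III presents PML and its guarantees, Section IV gives the lower bounds, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $X$ follow a Gaussian linear structural equation model (SEM) on a DAG,
$$X_j=\sum_{i\in pa(j)}b_{ij}X_i+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma_j^2),$$
with independent errors and all $\sigma_j>0$. The neighborhood $NB_t$ of a node $t$ consists of $t$ and its Markov blanket. As in [1], we are given a set $T$ of targets, their Markov blankets, and the Markov blankets of the members of those blankets. We use only the variables in the union $O$ of these sets. The rest of the graph is unknown and may have any size or degree.

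Bold letters denote data, so that $\mathbf X_A$ is the $n\times|A|$ matrix of observations of $X_A$. We write $\|\cdot\|$ for the Euclidean and operator norms.

### A. Candidate Parent Sets

Fix $t\in T$ and $S\subseteq NB_t\setminus\{t\}$. We orient edges by rejecting hypotheses
$$H_S:\ pa(t)=S.$$
For example, if $t$ has a single neighbor $m$, then rejecting $H_\emptyset$ orients $m\to t$. Let $Y$ be the residual of $X_t$ on $X_S$, scaled to have unit variance. Under $H_S$ we have $Y=\varepsilon_t/\sigma_t$.

Let $C\subseteq O\setminus\{t\}$ be a conditioning set, which may be empty, and let a tilde denote the residual on $X_C$. We measure the link between $X_i$ and the target by
$$\gamma_i=\operatorname{Cov}(\tilde X_i,Y).$$

### B. Error Control

Paths outside $O$ can cancel so as to imitate a $v$-structure, and some assumption is needed to exclude this [5]. A lower bound on nonzero correlations would remove the very models we wish to study. We use the following assumption, which concerns one parameter.

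**Assumption 1.** The parameter $\sigma_t$ is drawn once, before the data, and $\log\sigma_t$ has a density bounded by $K\ge2$. The DAG and all other parameters are fixed and arbitrary.

If the other parameters are drawn independently of $\sigma_t$, we condition on them. The simulations of [1] draw $\sigma_t$ from $\mathrm{Unif}(0.1,0.5)$, for which $K=2$ suffices.

A test of $H_S$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ in every model that has the given neighbor sets and satisfies $H_S$ and Assumption 1. This probability is over both $\sigma_t$ and the data. Throughout, we put
$$\delta=\frac{\alpha}{8K},\qquad \psi(n,k,\theta)=\sqrt n\,\theta\,\min\Big(1,\frac{n\theta}{k}\Big).$$

## III. PML Algorithm

Fig. 1 illustrates the problem. A hub $h$ carries $k+1$ legs, each ending in a target $t_i$. Here $NB_{t_i}=\{t_i,m_i\}$, and $O$ contains every node except $h$.

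```
t_1 → m_1 → z_1 ↘
       ...        h → z_0 → m_0 → t_0
t_k → m_k → z_k ↗
```
*Fig. 1. The converging tree. Reversing every edge gives the diverging tree.*

Let $k$ be even and $g\in\{-\rho,\rho\}^k$, with $k\rho^2\le1/4$. Write $H=X_h\sim N(0,1)$ and $Z=(X_{z_1},\dots,X_{z_k})$, and let
$$Z\mid H\sim\begin{cases}N(gH,\ I-gg^\top)&\text{(converging)},\\ N(gH,\ I)&\text{(diverging)}.\end{cases}\tag{1}$$
Every other variable is half of its neighbor on the side of the hub, plus independent $N(0,3/4)$ noise. In the converging model, $Z\sim N(0,I)$ and $H=g^\top Z+N(0,1-k\rho^2)$, so a bound on $k\rho^2$ is unavoidable. Because a Gaussian Markov chain can be reversed, the two laws are SEMs on the two trees.

With a $d$-separation oracle on the converging tree, CML finds the $v$-structures $m_i\to m_0\leftarrow m_j$ and then orients $m_0\to t_0$. With data, these edges can be invisible. Deleting $z_i\to h$ disconnects the $i$th neighborhood, yet it changes the law of $n$ observations by at most $n\rho^2$ in Kullback–Leibler divergence. If $\rho=o(n^{-1/2})$, no test detects this edge, even if all other parameters are known.

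Weighted sums of many $Z_i$ can nevertheless be appreciably correlated with the target. We form two such sums over disjoint groups. They are uncorrelated with each other in the converging tree and correlated in the diverging tree.

### A. Algorithm Details

Let $A$ and $B$ be disjoint nonempty subsets of $O\setminus(S\cup C\cup\{t\})$, and put $R=S\cup C$ and $d=|R|+3$. We split the data into three independent samples, each of size $n\ge d$. The constant $\tau>0$ is a tuning parameter.

**Algorithm 1: Pooled Multi-Neighborhood Learning**

1. In sample 1, let $\mathbf e$ be the least squares residual of $\mathbf X_t$ on $\mathbf X_R$. If $\|\mathbf e\|<\tau$, retain $S$ and stop.
2. Using only the columns $\mathbf X_{R\cup\{t\}}$, choose a unit vector $\mathbf v$ orthogonal to them. Set
$$\mathbf u=\tau\,\mathbf e/\|\mathbf e\|^2+(1-\tau^2/\|\mathbf e\|^2)^{1/2}\,\mathbf v,\qquad w_A=\mathbf X_A^\top\mathbf u.$$
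3. Repeat lines 1 and 2 on sample 2, with $B$ in place of $A$, to obtain $w_B$.
4. In sample 3, form $F_A=w_A^\top X_A$ and $F_B=w_B^\top X_B$. Regress both on $X_C$, and regress $X_t$ on $X_S$.
5. Let $\hat r_{AB}$ be the uncentered sample correlation between the residuals of $F_A$ and $F_B$. Let $\hat r_A$ and $\hat r_B$ be their correlations with the residual of $X_t$.
6. With $\lambda=8(d+1)/\sqrt n$, reject $S$ if
$$|\hat r_{AB}|+\lambda\le\delta\,|\hat r_A\hat r_B|.$$

The running time is $O(n(|A|+|B|+d^2))$.

**Remark 1.** The vector $\mathbf u$ satisfies $\|\mathbf u\|=1$, $\mathbf u^\top\mathbf X_R=0$ and $\mathbf u^\top\mathbf X_t=\tau$. The weights therefore behave like rescaled regression coefficients. Unlike ordinary regression coefficients, they carry no information about $\sigma_t$ under $H_S$. This allows us to learn the weights and still use Assumption 1.

### B. Theoretical Analysis

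For fixed nonzero weights, define
$$r_{AB}=\operatorname{Corr}(\tilde F_A,\tilde F_B),\quad r_A=\operatorname{Corr}(\tilde F_A,Y),\quad r_B=\operatorname{Corr}(\tilde F_B,Y).$$
Two variables that both respond to the error of the target are unlikely to be nearly uncorrelated, whatever the rest of the graph may be.

**Lemma 1.** *Under $H_S$ and Assumption 1, for fixed nonzero weights and $0<s\le1/4$,*
$$P\big(|r_{AB}|<s|r_Ar_B|\big)\le2Ks.$$

**Theorem 2.** *Algorithm 1 has level $\alpha$ for every $n\ge d$ and $\tau>0$. This remains true if $(A,B)$ is random and independent of $\sigma_t$ and the three samples.*

We may thus test every candidate $S$ and report those that survive. The true parent set survives with probability at least $1-\alpha$, with no correction for the number of candidates.

For the power of the test, all parameters are treated as fixed.

**Assumption 2.**

- (B1) The eigenvalues of $\operatorname{Cov}(X_O)$ lie in $[1/\Lambda,\Lambda]$.
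- (B2) Either $C\subseteq S$ or $S\subseteq C$.
- (B3) We have $|A|+|B|\le k$, $\|\gamma_A\|^2\ge\theta$ and $\|\gamma_B\|^2\ge\theta$.

No lower bound is placed on any individual $\gamma_i$, and the dependence within each group is restricted only by (B1).

**Theorem 3.** *Suppose Assumption 2 holds, and let $\tau^2=n/(2\Lambda)$ and $\beta\in(0,1)$. There is a constant $c_1=c_1(\Lambda,d,\beta)$ such that Algorithm 1 rejects $S$ with probability at least $1-\beta$ whenever*
$$\psi(n,k,\theta)\ge c_1/\delta\qquad\text{and}\qquad\|\operatorname{Cov}(X_A,X_B\mid X_C)\|\le\delta\theta/c_1.$$

The second condition holds whenever $C$ $d$-separates $A$ from $B$. Up to a constant factor, the first says that $n$ is at least
$$n^*=\frac1{\delta^2\theta^2}+\Big(\frac{k}{\delta\theta^2}\Big)^{2/3}.\tag{2}$$

The exponent has a simple source. Each synthetic node attains a squared correlation of order $\theta\min(1,n\theta/k)$ with $Y$. When $n\theta\ll k$, the weights are mostly noise and this is a small fraction of $\theta$. The test only needs it to exceed the sampling error $n^{-1/2}$ of $\hat r_{AB}$.

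### C. Choosing the Groups

The groups need not be known if the dependence among the pooled variables is sparse. Take $C=\emptyset$ and a pool $D\subseteq O\setminus(S\cup\{t\})$ of $k\ge2$ variables.

From a fourth sample of size $n$, compute the usual unbiased estimate $\hat\Omega$ of $\operatorname{Cov}(X_D\mid X_t,X_S)$. Join $i\ne j$ when $|\hat\Omega_{ij}|>\zeta$, for a threshold $\zeta$. Give the variables independent uniform labels, and keep each variable whose label is smaller than those of all variables joined to it. Assign each kept variable to $A$ or $B$ by a fair coin. Retain $S$ if either group is empty, and otherwise run Algorithm 1.

**Theorem 4.** *This procedure has level $\alpha$ for every $\zeta$ and $\tau$. Suppose further that (B1) holds, that $\|\gamma_D\|^2\ge\theta$, and that each $i\in D$ satisfies:*

1. *$X_i$ is correlated with at most $\nu$ other variables in $D$;*
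2. *$\operatorname{Var}(E[X_i\mid X_t,X_S])\le n^{-1/2}$.*

*There are constants $c_2(\Lambda,\beta)$ and $c_3(\Lambda,d,\beta,\nu)$ such that, with $\zeta=c_2\sqrt{(\log k)/n}$ and $\tau^2=n/(2\Lambda)$, the procedure rejects with probability at least $1-\beta$ whenever*
$$\psi(n,k,\theta)\ge c_3/\delta\qquad\text{and}\qquad\sqrt n\,\theta\ge c_3\sqrt{\log k}/\delta.$$

The last condition follows from the one before it when $n\theta/k\le(\log k)^{-1/2}$. In that range, which lies below the detection threshold, choosing the groups costs only a constant factor.

## IV. Limits of Coordination

The sample size (2) cannot be improved, even by a test that is told the groups and has unlimited computation.

**Theorem 5.** *There are absolute constants $c_0,\Lambda>0$ with the following property. Let $k$ be even, $0<\theta\le1/32$, $\alpha\le1/4$ and $K\ge2$, and suppose that*
$$\psi(n,k,\theta)\le c_0/\delta.$$
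*Then there are neighbor sets and groups $A,B$ for which every level $\alpha$ test of $H_\emptyset$, based on $n$ observations of $X_O$, has power at most $1/2$ against some SEM on a polytree. In this SEM, $pa(t)\neq\emptyset$, the vectors $X_A$ and $X_B$ are independent, and Assumption 2 holds with $S=C=\emptyset$.*

Theorems 3 and 5 show that $n^*$ is the minimax sample complexity, up to constant factors, jointly in $k$, $\theta$ and $\alpha/K$. The boundary is not an artifact of Assumption 1. It already appears between the two trees of Fig. 1, where no variance is random and no paths cancel.

**Corollary 6.** *Consider deciding the direction of the edge between $m_0$ and $t_0$ in the models (1), where $g$ is unknown and $k$ and $\rho$ may depend on $n$. Put*
$$\psi_n=\min\big(n^{1/2}k\rho^2,\ n^{3/2}k\rho^4\big).$$

1. *If $\psi_n\to\infty$, then Algorithm 1 with a suitable level has both error probabilities tending to zero, uniformly in $g$.*
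2. *If $\psi_n\to0$, then for every test the sum of the two worst-case error probabilities is at least $1-o(1)$. This holds even if the hub is observed.*

*In particular, let $\rho=n^{-a}$ with $a>0$. If $a<3/4$, the edge can be oriented using $k\asymp\rho^{-2}$ neighborhoods. If $a>3/4$, it cannot be oriented for any $k$ with $k\rho^2\le1/4$.*

**Remark 2.** For $1/2<a<3/4$, the critical number of neighborhoods is $n^{4a-3/2}$, and none of their edges to the target neighborhood is detectable. For $3/4<a<1$ and $k\asymp\rho^{-2}$, the estimators of [3], [4] still detect in the converging tree that the target depends on the other neighborhoods. By Corollary 6, the direction of this dependence cannot be learned.

## V. Conclusion

Coordination does not require recovering a graph between the neighborhoods. Pooling extracts orientations from between-neighborhood edges that are individually undetectable, and it does so at the optimal sample size (2).

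Our results concern Gaussian linear models. We have not optimized the constants or studied the method empirically. We also do not claim that PML finds every orientation available to an oracle: outside the setting of Theorem 4, the groups and the conditioning set must be supplied. Learning these sets when the pooled variables are densely dependent is a natural direction for future work.

## Appendix: Proofs of Theoretical Results

**Proof of Lemma 1.** Solving the SEM gives $X=\ell\varepsilon_t+\xi$, where $\xi$ is independent of $\varepsilon_t$, and neither the vector $\ell$ nor the law of $\xi$ involves $\sigma_t$. Since $t\notin C$, the matrix $\operatorname{Cov}(\xi_C)$ is nonsingular. Put $x=\sigma_t^{-2}$ and $x_0=\ell_C^\top\operatorname{Cov}(\xi_C)^{-1}\ell_C\ge0$. Then
$$v:=\operatorname{Var}(\varepsilon_t\mid X_C)=1/(x+x_0).$$

Regress $F_A$ and $F_B$ on $(\varepsilon_t,X_C)$. Let $a_1,a_2$ be the coefficients of $\varepsilon_t$, and let $\omega$ be the covariance of the two residuals. These numbers are determined by the law of $X$ given $\varepsilon_t$, so they do not involve $\sigma_t$. We have
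$$\operatorname{Cov}(\tilde F_A,\tilde F_B)=a_1a_2v+\omega,\qquad \operatorname{Cov}(\tilde F_A,Y)\operatorname{Cov}(\tilde F_B,Y)=a_1a_2v^2x.$$
The event in the lemma is empty if $a_1a_2=0$. Otherwise, with $\kappa=-\omega/(a_1a_2)$, it reads
$$|1-\kappa(x+x_0)|<s\,\frac{x}{x+x_0}.\tag{3}$$
This has no solution if $\kappa\le0$.

If $\kappa>0$, every solution satisfies $1/(x+x_0)<\kappa/(1-s)$. For two solutions $x<x'$, the triangle inequality then gives
$$\kappa(x'-x)<\frac{s\kappa}{1-s}(x+x'),$$
that is, $x'/x<1/(1-2s)$. Hence (3) confines $\log\sigma_t$ to an interval of length at most $-\frac12\log(1-2s)\le2s$. Such an interval has probability at most $2Ks$. ∎

**Lemma 7.** *Fix the parameters and nonzero weights. There is a random variable $\Delta$, whose law depends only on $(n,d)$ and whose mean is at most $\lambda$, that bounds each of $|\hat r_{AB}-r_{AB}|$, $|\hat r_A-r_A|$ and $|\hat r_B-r_B|$.*

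*Proof.* The variables $F_A,F_B,X_t,X_R$ span a space of dimension $d$, which carries both the population and the empirical inner product. In a population-orthonormal basis, the empirical Gram matrix is $G/n$, where $G$ is a standard Wishart matrix. Put $\eta=\|G/n-I\|$ and $\Delta=8\eta$. Bounding by the Frobenius norm gives $E\eta^2\le d(d+1)/n$, so $E\Delta\le\lambda$.

The claim is trivial if $\eta\ge1/4$, so assume otherwise. For two population unit vectors, the two inner products differ by at most $\eta$, and the product of the empirical norms lies in $[1-\eta,1+\eta]$. Their population and empirical cosines therefore differ by at most $2\eta$.

It follows that a population residual has empirical cosine at most $2\eta$ with every vector in the span of its regressors. Its empirical angle to the corresponding sample residual is thus at most $\arcsin(2\eta)\le3\eta$. By the triangle inequality for angles, replacing two population residuals by sample residuals changes their empirical cosine by at most $6\eta$. The total error is at most $8\eta$. ∎

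**Proof of Theorem 2.** We condition on $(A,B)$ if it is random. Let $\phi_A$ be the vector of coefficients of $X_t$ in the regression of $X_A$ on $(X_t,X_R)$, and let $\Omega_A$ be the residual covariance matrix. Given $\sigma_t$ and the columns $\mathbf X_{R\cup\{t\}}$ of sample 1, the identities in Remark 1 give
$$w_A\sim N(\tau\phi_A,\Omega_A).\tag{4}$$
If the algorithm stops at line 1, we instead draw $w_A$ from (4) and continue, and we do the same for $w_B$. This can only increase the probability of rejection.

Under $H_S$, the parameter $\sigma_t$ enters the joint density only through the factor $p(x_t\mid x_S)$. The conditional law of $X_A$ given $X_{R\cup\{t\}}$ is therefore free of $\sigma_t$, and so is (4). The same holds for $B$. The weights are almost surely nonzero, so Lemma 7 applies. With $W=\Delta/\lambda$, we conclude that $(w_A,w_B,W)$ is independent of $\sigma_t$ and that $EW\le1$.

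Condition on this triple and put $s=2(1+W)\delta$. Suppose that $s\le1/4$ and that the algorithm rejects. Then
$$\Delta=W\lambda\le W\delta|\hat r_A\hat r_B|\le\tfrac18\min(|\hat r_A|,|\hat r_B|),$$
so $|r_Ar_B|>|\hat r_A\hat r_B|/2$. Consequently,
$$|r_{AB}|\le|\hat r_{AB}|+W\lambda\le(1+W)\delta|\hat r_A\hat r_B|<s|r_Ar_B|.$$
By Lemma 1, the conditional probability of rejection is at most $2Ks$. This bound also holds for $s>1/4$, because $K\ge2$. Taking expectations gives $2K\,Es\le8K\delta=\alpha$. ∎

**Proof of Theorem 3.** Implied constants depend only on $(\Lambda,d,\beta)$. Write $\theta_A=\|\gamma_A\|^2$, $\theta_B=\|\gamma_B\|^2$, $\psi=\psi(n,k,\theta)$ and $M=\operatorname{Cov}(X_A,X_B\mid X_C)$.

Since $\gamma_A\gamma_A^\top\preceq\operatorname{Cov}(\tilde X_A)$, we have $\theta\le\Lambda$. The definition of $\psi$ gives
$$n\theta\ge\psi,\qquad\Lambda\sqrt n\ge\psi,\qquad k\le n^2\theta^2/\psi.\tag{5}$$
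Thus $n$ and $n\theta$ are as large as we please when $c_1$ is large. In line 1, $\|\mathbf e\|^2$ is a $\chi^2_{n-|R|}$ variable multiplied by $\operatorname{Var}(X_t\mid X_R)\ge1/\Lambda$. The algorithm therefore stops early with probability at most $\beta/2$. We complete the weights as in the previous proof, so that they are independent with laws of the form (4).

If $C\subseteq S$, then $Y$ is uncorrelated with $X_C$. If $S\subseteq C$, then $\tilde X_A$ is uncorrelated with $X_S$. In either case,
$$\gamma_A=\operatorname{Cov}(X_A,X_t\mid X_R)\big/\operatorname{Var}(X_t\mid X_S)^{1/2}.$$
Hence $w_A\sim N(\mu\gamma_A,\Omega_A)$, where $\Omega_A\preceq\Lambda I$ and
$$\mu=\tau\operatorname{Var}(X_t\mid X_S)^{1/2}\big/\operatorname{Var}(X_t\mid X_R)\asymp\sqrt n.$$
The same holds for $B$. By independence and (5),
$$E(w_A^\top Mw_B)^2\le\|M\|^2\big(\mu^4\theta_A\theta_B+\Lambda\mu^2(\theta_A+\theta_B)+\Lambda^2k\big)\lesssim\|M\|^2n^2\theta_A\theta_B.$$
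Moreover, $w_A^\top\gamma_A$ has mean $\mu\theta_A$ and variance at most $\Lambda\theta_A$. By the Chebyshev and Markov inequalities, the following bounds and their analogues for $B$ hold together with probability at least $1-\beta/2$:
$$w_A^\top\gamma_A\ge\mu\theta_A/2,\qquad\|w_A\|^2\lesssim n\theta_A+k,$$
$$|w_A^\top Mw_B|\lesssim\|M\|\,n\sqrt{\theta_A\theta_B},\qquad\Delta\lesssim n^{-1/2}.$$

On this event $r_A>0$ and
$$r_A^2\ge\frac{(w_A^\top\gamma_A)^2}{\Lambda\|w_A\|^2}\gtrsim\frac{n\theta_A^2}{n\theta_A+k}\ge\frac{\psi}{2\sqrt n},$$
and likewise for $r_B$. Also,
$$\frac{|r_{AB}|}{r_Ar_B}=\frac{|w_A^\top Mw_B|}{(w_A^\top\gamma_A)(w_B^\top\gamma_B)}\lesssim\frac{\|M\|}{\theta}.$$
For $c_1$ large, both $|r_{AB}|$ and $\Delta+\lambda$ are therefore at most $\delta r_Ar_B/8$. Then $\hat r_A\ge r_A/2$ and $\hat r_B\ge r_B/2$, so
$$|\hat r_{AB}|+\lambda\le\delta r_Ar_B/4\le\delta\hat r_A\hat r_B.$$
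The algorithm rejects unless it stopped early. ∎

**Proof of Theorem 4.** Put $\Sigma=\operatorname{Cov}(X_D)$ and $\Omega=\operatorname{Cov}(X_D\mid X_t,X_S)$. The matrix $(n-|S|-1)\hat\Omega$ is Wishart with scale $\Omega$. Under $H_S$ this law is free of $\sigma_t$, so Theorem 2 gives the level.

For the power, note that $\Sigma-\Omega$ is positive semidefinite with diagonal entries at most $n^{-1/2}$. All its entries are thus at most $n^{-1/2}$ in absolute value. Since $\theta\le\Lambda$, the last hypothesis makes $(\log k)/n$ as small as we please. Bernstein's inequality for products of Gaussian variables and a union bound give
$$\max_{i,j}|\hat\Omega_{ij}-\Sigma_{ij}|\le\zeta$$
with probability at least $1-\beta/3$, for a suitable $c_2$.

Condition on a fourth sample with this property. Joined variables are correlated, so each variable is joined to at most $\nu$ others. No two kept variables are joined. Every row and column of $\Sigma_{AB}$ therefore has at most $\nu$ nonzero entries, each at most $2\zeta$ in absolute value. Hence $\|\Sigma_{AB}\|\le2\nu\zeta$.

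Each variable enters $A$ with probability at least $1/(2\nu+2)$. This event is independent of the corresponding event for all but at most $1+\nu^2$ variables. Since $\gamma_i^2\le n^{-1/2}$,
$$E\|\gamma_A\|^2\ge\frac{\|\gamma_D\|^2}{2\nu+2},\qquad\operatorname{Var}\|\gamma_A\|^2\le(1+\nu^2)\,n^{-1/2}\|\gamma_D\|^2.$$
The same holds for $B$. As $\sqrt n\,\theta\ge c_3$, Chebyshev's inequality shows that (B3) holds with $\theta/(4\nu+4)$ in place of $\theta$, with probability at least $1-\beta/3$. This replacement reduces $\psi$ by a factor of at most $(4\nu+4)^2$. For $c_3$ large, both conditions of Theorem 3 hold, and we apply it with $\beta/3$. ∎

The lower bounds rest on the next lemma. Its proof uses the second moment calculation for spiked covariance matrices (see [18]) and the device of splitting Gaussian noise into independent parts (see [19]). Here the split separates the information about $g$ in the means from the perturbation of the covariance.

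**Lemma 8.** *Let $g$ be uniform on $\{-\rho,\rho\}^k$, and fix $\mathbf h_1,\dots,\mathbf h_k\in\mathbb R^n$. Let $P_\eta$ be the law of*
$$\mathbf Z=[g_1\mathbf h_1,\dots,g_k\mathbf h_k]+\mathbf E,$$
*where, given $g$, the rows of $\mathbf E$ are independent $N(0,I+\eta gg^\top)$. Suppose that $|\eta|\le1$ and $|\eta|k\rho^2\le1/4$. Put $L=1+\max_i\|\mathbf h_i\|^2/n$ and $x=|\eta|\,\psi(n,k,k\rho^2)$. Then the total variation distance satisfies*
$$\operatorname{TV}(P_\eta,P_0)\le c\,(Lx+\sqrt x)$$
*for an absolute constant $c$.*

*Proof.* We may assume that $Lx+\sqrt x$ is below a small absolute constant. Write $\mathbf Z=\mathbf Z'+\mathbf Z''/\sqrt2$, where the two parts are independent given $g$. The columns of $\mathbf Z'$ are independent $N(g_i\mathbf h_i,I/2)$, and the rows of $\mathbf Z''$ are independent $N(0,I+2\eta gg^\top)$. It suffices to bound the $\chi^2$ divergence between the two laws of $(\mathbf Z',\mathbf Z'')$.

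The law of $(g,\mathbf Z')$ does not depend on $\eta$, and for $\eta=0$ the matrix $\mathbf Z''$ is independent of this pair. The likelihood ratio is therefore the average, over the posterior of $g$ given $\mathbf Z'$, of the likelihood ratio of $\mathbf Z''$ given $g$.

Let $g,g'$ be conditionally independent draws from this posterior, and put $Q=g^\top g'$. Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+E_1)$ and $N(0,I+E_2)$ has mean $\det(I-E_1E_2)^{-1/2}$ whenever $\|E_1\|,\|E_2\|<1$. Since $4\eta^2Q^2\le1/4$, we obtain
$$1+\chi^2=E(1-4\eta^2Q^2)^{-n/2}\le E\exp(4n\eta^2Q^2).$$

The products $g_ig_i'$ are unconditionally independent over $i$ and take the values $\pm\rho^2$. With $s_i=2\rho^2\|\mathbf h_i\|^2$ and $U\sim N(0,1)$, Bayes' rule gives
$$0\le Eg_ig_i'=\rho^2E\tanh^2(s_i+\sqrt{s_i}\,U)\le\rho^2\min(1,s_i+s_i^2)\le4L\rho^2\min(1,n\rho^2).$$
Thus $n\eta^2(EQ)^2\le16L^2x^2$.

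By Hoeffding's lemma, $Q-EQ$ is sub-Gaussian with variance proxy $k\rho^4$. It follows that $E\exp(y(Q-EQ)^2)\le(1-2yk\rho^4)^{-1/2}$ for $0\le2yk\rho^4<1$. The quantity $n\eta^2k\rho^4$ is at most $x$ if $n\rho^2\le1$, and it equals $x^2/k\le x$ otherwise. Using $Q^2\le2(EQ)^2+2(Q-EQ)^2$, we conclude that
$$1+\chi^2\le\exp(128L^2x^2)\,(1-16x)^{-1/2}.$$
Hence $\chi^2=O(L^2x^2+x)$, and the claim follows from $\operatorname{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Proof of Theorem 5.** We use the legs of Fig. 1, with $t=t_0$, and replace the hub by two unobserved nodes $h_A$ and $h_B$. Let $A$ and $B$ be the two halves of $\{z_1,\dots,z_k\}$. Choose $\rho$ so that $k\rho^2=32\theta\le1$, and let $g\in\{-\rho,\rho\}^k$. For $z_i\in A$, set $Z_i=g_iH_A+N(0,1)$, and do likewise for $B$. For $i\ge1$, the legs $z_i\to m_i\to t_i$ continue as in Section III. For $\sigma^2\in[1,e]$ and $V=\sigma^2+2$, we complete the model in two ways.

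*Null model $M_0(\sigma,g)$.* Let $X_t\sim N(0,\sigma^2)$, $X_{m_0}=X_t+N(0,1)$ and $X_{z_0}=X_{m_0}+N(0,1)$, and let
$$(H_A,H_B)^\top=\tfrac14X_{z_0}\mathbf 1+N\big(0,\ I-\tfrac3{16}\mathbf 1\mathbf 1^\top\big).$$
This is an SEM with edges $z_0\to h_A$, $z_0\to h_B$ and $h_A\to h_B$. It has $pa(t)=\emptyset$, and $\sigma_t=\sigma$ is its only parameter that depends on $\sigma$.

*Alternative model $M_1(\sigma,g)$.* Let $H_A$ and $H_B$ be independent standard normal variables, and let
$$X_{z_0}=\tfrac V4(H_A+H_B)+N(0,\ V-V^2/8).$$
Generate $z_0\to m_0\to t$ by reversing the chain in $M_0$.

The two models have the same neighbor sets. The graph of $M_1$ is a polytree in which $X_A$ and $X_B$ are independent. We have $\gamma_{z_i}=\sigma g_i/4$, so (B3) holds. The coefficient matrix of $M_1$ has bounded norm, its directed paths have bounded length, and its error variances lie in $[1/2,2]$. Hence (B1) holds with an absolute constant $\Lambda$.

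In both models, $\operatorname{Var}(X_{z_0})=V$, and $X_{z_0}$ has covariance $V/4$ with each of $H_A$ and $H_B$. The covariance matrix of $(H_A,H_B)$ is $I$ in $M_1$ and $I+\eta\mathbf 1\mathbf 1^\top$ in $M_0$, where $\eta=(\sigma^2-1)/16$. The covariance matrices of $(X_t,X_{m_0},X_{z_0},Z)$ therefore differ only by $\eta gg^\top$ in the block of $Z$. It follows that the law of $X_O$ under $M_0$ is obtained from $M_1$ by changing the error covariance of $Z$ from $I$ to $I+\eta gg^\top$.

Let $\log\sigma$ be uniform on $[0,1/K]$, so that $M_0$ satisfies Assumption 1 for every $g$. The event $\log\sigma\le4\alpha/K$ has probability $4\alpha$. For any level $\alpha$ test, there is thus a value of $\sigma$ in this range at which the rejection probability under $M_0(\sigma,g)$, averaged over uniform $g$, is at most $1/4$. For this value, $0\le\eta\le\alpha/K=8\delta\le1/8$.

Condition on the $n$ observations of $(H_A,H_B,X_{z_0},X_{m_0},X_t)$ in $M_1$, whose law does not involve $g$, and apply Lemma 8. Here $EL\le3$, and
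$$x\le8\delta\,\psi(n,k,32\theta)\le8192\,c_0.$$
For $c_0$ small, the two laws of the observed data, averaged over $g$, are within $1/4$ in total variation. The average power against $M_1(\sigma,g)$ is then at most $1/2$, so the power is at most $1/2$ for some $g$. ∎

**Proof of Corollary 6.** Note that $\psi_n=\psi(n,k,k\rho^2)$. For the first claim, split the data into three parts, which changes $\psi_n$ by a bounded factor. Take $t=t_0$, $S=C=\emptyset$, $K=2$ and $\alpha=\psi_n^{-1/2}$. Let $A$ and $B$ be the two halves of $\{z_1,\dots,z_k\}$.

In the converging model, $X_A$ and $X_B$ are independent and $\gamma_{z_i}=g_i/8$. Thus (B3) holds with $\theta=k\rho^2/128$, and (B1) holds with an absolute constant as in the previous proof. Since $\delta\psi_n\to\infty$, Theorem 3 shows that the power tends to one, uniformly in $g$.

In the diverging model, the quantities in the proof of Lemma 1 are $a_1=w_A^\top g_A/8$, $a_2=w_B^\top g_B/8$ and $\omega=63a_1a_2$. The event in Lemma 1 is therefore empty for all weights. The proof of Theorem 2 then applies with $\sigma_t$ fixed, and it bounds the probability of rejection by $\alpha\to0$.

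For the second claim, draw $g$ uniformly. The variable $H$ is standard normal in both models, whatever the value of $g$. Condition on its $n$ observations and apply Lemma 8 to (1) with $\eta=-1$. Since $EL=2$, the total variation distance between the two laws of $(\mathbf H,\mathbf Z)$ is $O(\sqrt{\psi_n})$. All other variables have the same conditional law given $(H,Z)$ in the two models, so this bound holds for the full data.

Finally, if $k\asymp\rho^{-2}$, then $\psi_n\asymp\min(n^{1/2},n^{3/2-2a})$, which diverges for $a<3/4$. For every $k$ with $k\rho^2\le1/4$ we have $\psi_n\le n^{3/2-2a}$, which vanishes for $a>3/4$. ∎
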